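# On a Modification of the Standard Embedding without the Enlarged Mangasarian-Fromovitz Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A path of stationary points of the standard embedding is known to reach a stationary point of the original problem if the embedding is regular and the Enlarged Mangasarian-Fromovitz Constraint Qualification holds. This qualification forces the feasible set to be a topological ball. We construct a modified embedding for problems with equality and inequality constraints whose feasible set is non-empty, compact and satisfies the ordinary Mangasarian-Fromovitz Constraint Qualification. If the data are real analytic, paths of stationary points join the starting point to *every* local minimizer. If the data are $C^3$ and all stationary points are nondegenerate, then for almost all parameters one unbranched curve passes through all local minimizers. These paths may continue beyond $t=1$. In both cases the first arrival at $t=1$ is at a global minimizer, provided a discretization parameter is large enough. The embedding performs an exhaustive search, and we show that no embedding which uses the data only locally can avoid this.

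**Keywords:** Nonlinear optimization, pathfollowing methods, standard embedding, Mangasarian-Fromovitz Constraint Qualification, global minimizers

## 1 Introduction

We study the problem

$$(P)\quad \min\{f(x)\mid x\in M\},\qquad M:=\{x\in\mathbb R^n\mid h_i(x)=0,\ i\in I,\ \ g_j(x)\le 0,\ j\in J\},$$

where $I$ and $J$ are disjoint finite sets. Put $B:=\{x\mid \|x\|^2\le q\}$, and let $S$ be the set of stationary points of $(P)$. Our standing assumption is:

**(V)** The data $f,h_i,g_j$ are $C^1$, $\ \emptyset\neq M\subset\operatorname{int}B$, and the Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds at every point of $M$.

An embedding is a one-parametric problem which has a known solution at $t=0$ and is equivalent to $(P)$ at $t=1$. For $I=\emptyset$, Fandom Noubiap [6] considers

$$\hat P(t):\quad \min\{tf(x)+(1-t)\|x-x^0\|^2\mid tg_j(x)+(t-1)|g_j(x^0)|\le0,\ j\in J,\ x\in B\}.$$

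Theorem 4.3 of [6] gives a path of stationary points from $(x^0,0)$ to $(\hat x,1)$ for *some* $\hat x\in S$. It assumes that no $g_j(x^0)$ vanishes, that $\hat P(t)$ is regular in the sense of Kojima and Hirabayashi (KH-regular), and that the MFCQ holds on all intermediate feasible sets. The last condition follows from the Enlarged MFCQ (EnMFCQ), see [6, Theorem 4.7]. It forces $M$ to be homeomorphic to a ball. Without it one may have to find all connected components of the critical set, which is named as an open problem in [6].

Related convergence theorems also impose global conditions on the constraints. These are conditions of EnMFCQ type for penalty embeddings [9], [10], and normal cone conditions for interior homotopies [8]. The cone condition in the recent paper [18] fails already for the unit circle, as its authors observe. For multiplier embeddings see [1]. Other approaches give up the single curve and use jumps [11], [12] or a sequence of homotopies [19]. Diener's nets [4] connect all critical points of an unconstrained function, but they are unions of recursively constructed trajectories, not the stationary set of one embedding.

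We construct an embedding $P_N(t)$, $t\ge0$, with $|I|+|J|+1$ additional variables. Its starting point $x^0\in\operatorname{int}B$ need not be feasible. Under (V) we prove the following.

**(A)** For real analytic data and every choice of the parameters, each local minimizer of $(P)$ is joined to the starting point by a path of stationary points (Theorem 4.3).

**(B)** For $C^3$ data with only nondegenerate stationary points, and almost all parameters, the component of the starting point is one unbranched curve through all local minimizers (Theorem 4.3).

**(C)** The paths in (A) and (B) may leave $0\le t\le1$, but their initial parts give the conclusion of [6] within this interval. For large $N$ these parts end at a global minimizer (Theorem 4.1).

**(D)** For $C^2$ data with totally disconnected $S$, and almost all parameters, a path to a stationary point exists within $0\le t\le 1$ as soon as the EnMFCQ holds (with $q$ large), or a single local minimizer satisfies a second order condition (Theorems 3.6 and 4.1).

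Thus, for the problems in (A) and (B), no condition at infeasible points and no topological condition on $M$ is needed, and one connected component suffices.

Several ingredients are borrowed. The slack variables come from penalty embeddings [10], see also [19]. Searching along a dense curve is classical in global optimization [21]. The use of curve selection on small spheres follows Milnor [16]. The new element is a variable $z$ which moves the centre of the quadratic term. Its stationarity condition makes the path turn back from an unsuccessful centre and go on to the next one.

Section 2 collects the tools. Section 3 introduces the embedding and studies its stationary set. Section 4 contains the main theorems, and Section 5 gives conclusions.

## 2 Theoretical Background

Write $G:=(h,g)$ and $\nabla G(x)\lambda:=\sum_{i\in I\cup J}\lambda_i\nabla G_i(x)$. For every $x\in\mathbb R^n$ put

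$$\Lambda(x):=\{\lambda\mid \lambda_j\ge0,\ j\in J,\quad \lambda_iG_i(x)\ge0,\ i\in I\cup J\}.$$

The map $\Lambda$ has a closed graph. At $x\in M$ the MFCQ means that $\nabla G(x)\lambda\ne0$ for all nonzero $\lambda\in\Lambda(x)$. Stationarity means that $\nabla f(x)+\nabla G(x)\lambda=0$ for some $\lambda\in\Lambda(x)$. By (V), these KKT-points $(x,\lambda)$ form a compact set.

A stationary point is *nondegenerate* if the Linear Independence Constraint Qualification (LICQ) and strict complementarity hold, and the Hessian of the Lagrangian is nonsingular on the tangent space. For $C^2$ data we also use the following condition at a local minimizer $\bar x$.

**(SOC)** We have $v^T\nabla^2(f+\lambda^TG)(\bar x)v>0$ for every multiplier $\lambda$ and every $v\neq0$ with $\nabla f(\bar x)^Tv=0$, $\nabla h_i(\bar x)^Tv=0$ for $i\in I$, and $\nabla g_j(\bar x)^Tv\le0$ for active $j$.

Nondegenerate local minimizers satisfy (SOC).

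**Definition 2.1** (cf. [6]) Let $I=\emptyset$ and $\|x\|^2\le\tilde q$ on $M$. The *EnMFCQ* holds if, for all $q'\ge\tilde q$ and $\|x\|^2\le q'$, some vector $\eta$ satisfies $g_j(x)+\nabla g_j(x)^T\eta<0$ whenever $g_j(x)\ge0$, and also $x^T\eta<0$ if $\|x\|^2=q'$.

The Kojima mapping $\mathcal H$ of a parametric problem consists of the gradient of the Lagrangian, the equality constraints, and a row $\beta^--\gamma$ for each inequality $\gamma\le0$. Here $\beta^-=\min\{\beta,0\}$, and the Lagrangian uses $\beta^+=\max\{\beta,0\}$. The problem is *KH-regular* on an open $t$-interval if $0$ is a regular value of $\mathcal H$ on each stratum obtained by prescribing the signs $+,0,-$ of all $\beta$. Then $\mathcal H^{-1}(0)$ is a piecewise $C^1$ one-dimensional manifold without boundary [14].

A *continuum* is a non-empty compact connected set. *Length* means one-dimensional Hausdorff measure.

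**Theorem 2.2** (Browder [2]) *Let $K\subset\mathbb R^d$ be non-empty, compact and convex, and let $\Phi:K\times[0,t^*]\to K$ be continuous. Then $\{(u,t)\mid\Phi(u,t)=u\}$ contains a continuum which meets $t=0$ and $t=t^*$.*

**Theorem 2.3** (see [17] for (a) and (b), [5] for (c), [7] for (d))

*(a) Let $\varphi$ be continuous on a continuum $C$, let $p\in C$, and let $\varphi(p)<a\le\max_C\varphi$. Then the component of $p$ in $C\cap\{\varphi\le a\}$ meets $\{\varphi=a\}$.*

*(b) Every sequence of continua in a compact metric space has a subsequence converging to a continuum in the Hausdorff metric.*

*(c) Any two distinct points of a continuum of finite length in $\mathbb R^d$ are joined in it by a simple rectifiable arc.*

*(d) Almost all fibres of a Lipschitz map from a compact subset of $\mathbb R^{d+1}$ to $\mathbb R^d$ have finite length.*

**Theorem 2.4** ([15], [13])

*(a) If $p$ lies in the closure of a semianalytic set $A$, there is an analytic arc $p(\epsilon)$ with $p(0)=p$ and $p(\epsilon)\in A$ for small $\epsilon>0$.*

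*(b) Compact subanalytic sets are triangulable. In particular they are locally path connected, and their components are path connected.*

**Lemma 2.5** *For analytic data, $f(S)$ is finite.*

**Proof:** Along an analytic arc of KKT-points we have $\lambda_i\equiv0$ or $G_i\equiv0$ for each $i$. Hence $f'=-\sum\lambda_iG_i'=0$. If $v$ were an accumulation point of $f(S)$, compactness and Theorem 2.4(a), applied to the KKT-points with $f\ne v$, would give such an arc on which $f$ is not constant. ∎

Finally, the MFCQ gives $\operatorname{dist}(x,M)\le C\|(h(x),g^+(x))\|$ near each point of $M$ [20]. Since $f$ is locally Lipschitz, near a local minimizer $\bar x$ we obtain

$$f(x)\ge f(\bar x)-C\|(h(x),g^+(x))\|.\tag{2.1}$$

In estimates, $C$ denotes a constant which may change from line to line.

## 3 A sweeping modification of the standard embedding

### 3.1 Preliminary outline

The parameters are an integer $N\ge1$, a point $x^0\in\operatorname{int}B$, and positive numbers $\theta$ and $b_j$, $j\in J$. We first define functions $c(z)\in\mathbb R^n$ and $\ell(z),r(z)\in\mathbb R$, which do not depend on $f,h,g$.

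For each integer $k\ge1$ fix a finite set $D_k\subset B$ such that every point of $B$ is within $1/k$ of $D_k$. The *centres* of stage $k$ are $x^0$ and the points $(1-\frac1k)p+\frac1kx^0$, $p\in D_k$. Its *levels* are $-k+i/k$, $i=1,\dots,2k^2$.

List all pairs of a centre and a level as $(c_a,\ell_a)$, $a=1,\dots,T$, where $T$ depends on $k$. We use an order independent of $x^0$, with nondecreasing levels and $c_1=x^0$. At the nodes $z_a':=k+\frac{a-1}T$ and $z_a'':=z_a'+\frac1{2T}$ put

$$(c,\ell,r)(z_a'):=(c_a,-k,1/k),\qquad (c,\ell,r)(z_a''):=(c_a,\ell_a,k).$$

Between consecutive nodes we interpolate by convex combinations with the weight $140\int_0^uv^3(1-v)^3dv$, where $u\in[0,1]$ is the rescaled variable. For $z\le1$ the functions are constant. They are $C^3$ and piecewise polynomial. We call $[z_a',z_a'']$ a *test interval*. With $\rho:=2+4\sqrt q$ the following properties hold.

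**(S1)** We have $r>0$, $c(k)=x^0$, and $c(z)=\gamma(z)+\varepsilon(z)x^0\in\operatorname{int}B$, where $\gamma$ and $\varepsilon>0$ are independent of $x^0$.

**(S2)** We have $c'=0$ on test intervals and $\ell\le\ell_a$ on $[k,z_a'']$. The function $\ell$ is strictly monotone between consecutive nodes.

**(S3)** For each $\bar x\in B$, some centre $c_a$ of stage $k$ satisfies $\|c_a-\bar x\|\le\rho/z$ for all $z\in[k,k+1]$.

Put $e=e(t):=\max\{1-t,0\}^4$. For $t\ge0$ we define

$$P_N(t):\quad\min\{F(x,w,z,t)\mid (x,w,z)\in M_N(t)\},$$

where

$$F:=\frac{t\,(f(x)+t-1)}{z^2}+\frac{\|w\|^2+e^2\|x-c(z)\|^2}{z}+\int_N^z\Big(\frac{2t\,\ell(u)}{u^3}+\frac{e^2\theta\, r(u)}{u^2}\Big)du,$$

$$M_N(t):=\left\{(x,w,z)\ \middle|\ \begin{array}{ll}th_i(x)-ew_i=0,& i\in I\\ tg_j(x)-ew_j-e^2b_j\le0,& j\in J\\ \|x\|^2\le q,\quad z\ge N\end{array}\right\}.$$

Let $\Sigma$ be the set of all $(x,w,z,t)$, $t\ge0$, for which $(x,w,z)$ is stationary for $P_N(t)$. The starting point is $y^0:=(x^0,0,N,0)$.

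To describe $\Sigma$ we introduce, for $\sigma\ge0$,

$$\begin{aligned}
W_i&:=\sigma h_i(x),\quad i\in I,\qquad W_j:=(\sigma g_j(x)-b_j)^+,\quad j\in J,\\
X&:=x-c+\frac{\sigma}{2z}\nabla f(x)+\sigma\nabla G(x)W,\\
Y&:=\ell(z)+1-t-f(x),\\
Z&:=\frac{2\sigma}{z}Y+\theta r(z)-\|W\|^2-\|x-c\|^2-2z(x-c)^Tc'(z).
\end{aligned}$$

Unless stated otherwise, $c=c(z)$. Note that $W\in\Lambda(x)$. Put $\sigma(t):=t/e(t)^2$ for $t<1$ and $\sigma(t):=\infty$ for $t\ge1$. Let $\Pi$ denote Euclidean projection.

**Lemma 3.1** *For $t<1$, we have $(x,w,z,t)\in\Sigma$ if and only if, with $\sigma=\sigma(t)$, $w=eW$ and*

$$x=\Pi_B(x-X),\qquad z\ge N,\qquad Z\ge0,\qquad (z-N)Z=0.\tag{3.1}$$

*For $t\ge1$ the conditions are $w=0$ and*

$$x\in S,\qquad z\ge N,\qquad Y\ge0,\qquad (z-N)Y=0.\tag{3.2}$$

**Proof:** Let $t<1$, and let $\lambda$ be the multiplier of the constraints indexed by $I\cup J$. Stationarity in $w$ gives $\lambda=2w/(ez)$. These constraints, with their sign and complementarity conditions, are then equivalent to $w=eW$. Apart from the terms for $x\in B$ and $z\ge N$, the derivatives of the Lagrangian in $x$ and $z$ are $2e^2X/z$ and $e^2Z/z^2$. This gives (3.1).

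For $t\ge1$ the constraints say that $x\in M$ and $z\ge N$, with $w$ free. Stationarity in $(x,w)$ means $x\in S$ and $w=0$. Then $\partial_zF=2tY/z^3$. ∎

**Theorem 3.2**

*(a) For $0\le t<1$ the LICQ holds on $M_N(t)$.*

*(b) The point $(x^0,0,N)$ is the global minimizer and the only stationary point of $P_N(0)$. It is nondegenerate.*

*(c) The projection onto $x$ maps the stationary points of $P_N(1)$ onto $S$, and its local minimizers onto those of $(P)$.*

**Proof:** (a) Each constraint indexed by $I\cup J$ contains its own variable $w_i$ with coefficient $-e\neq0$. The other two constraints, when active, have independent gradients without $w$-components.

(b) For $\sigma=0$ we have $W=0$ and $X=x-c$. So (3.1) gives $x=c$, $Z=\theta r>0$ and $z=N$. At this point $F=0$, and $F\ge0$ on $M_N(0)$. The only active inequality is $z\ge N$, and its multiplier is positive. The Hessian in $(x,w)$ is $2/N$ times the identity.

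(c) By Lemma 3.1, and by fixing $(w,z)$, the projections lie in the stated sets. Conversely, let $x\in S$. Choose a test interval of a stage $k\ge N$ with $-k<f(x)<\ell_a$, and the interior point $\hat z$ with $\ell(\hat z)=f(x)$. Then $(x,0,\hat z)$ is stationary. Moreover, $\partial_zF(x,0,z,1)=2(\ell(z)-f(x))/z^3$ changes sign from negative to positive at $\hat z$. If $x$ is a local minimizer, all nearby feasible points therefore satisfy

$$F(x',w,z,1)\ge F(x,0,z,1)\ge F(x,0,\hat z,1).\qquad∎$$

### 3.2 The set of stationary points

The inequality $Z\ge0$ prevents an approach to $t=1$ at an infeasible point.

**Lemma 3.3** *Let $(x_\nu,z_\nu,t_\nu,\sigma_\nu)$ satisfy (3.1), with $(x_\nu,z_\nu,t_\nu)\to(x,z,t)$ and $\sigma_\nu\to\infty$. Then the corresponding vectors $W_\nu$ are bounded, and $(x,z,t)$ satisfies (3.2). Consequently $\Sigma_k:=\Sigma\cap\{z\le k\}$ is compact for every $k$.*

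**Proof:** From $Z\ge0$ we get $\|W_\nu\|^2\le C\sigma_\nu$. Since

$$h_i=W_i/\sigma,\qquad g_j\le(W_j+b_j)/\sigma,\tag{3.3}$$

it follows that $x\in M\subset\operatorname{int}B$. Hence $X=0$ for large $\nu$, that is,

$$\nabla f(x_\nu)+\nabla G(x_\nu)(2z_\nu W_\nu)=-2z_\nu(x_\nu-c(z_\nu))/\sigma_\nu\to0.$$

If $W_\nu$ were unbounded, division by $\|W_\nu\|$ would contradict the MFCQ at $x$. So $W_\nu$ is bounded and $x\in S$. Now $z_\nu Z_\nu/(2\sigma_\nu)\to Y$, which gives the rest of (3.2).

On $\Sigma_k$ the variable $t$ is bounded, because $Y\ge0$ for $t\ge1$. Take a sequence in $\Sigma_k$ for which $(x,z,t)$ converges. If the limit has $t<1$, or if infinitely many $t_\nu\ge1$, a subsequence converges in $\Sigma_k$ by Lemma 3.1. Otherwise $t_\nu\to1$ from below. Then the first part applies, and $w_\nu=e(t_\nu)W_\nu\to0$. ∎

**Lemma 3.4** *For every $k>N$, the set $\Sigma_k$ contains a continuum which contains $y^0$ and meets $z=k$.*

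**Proof:** Let $K:=B\times[N,k+1]$. Choose $t^*>1$ such that $Y\le-1$ on $K$ for $t=t^*$. For $\nu\in\mathbb N$ put $\sigma=\min\{\sigma(t),\nu\}$ and consider the continuous map

$$\Phi_\nu(x,z,t):=\Pi_K(x-X,z-Z),\qquad 0\le t\le t^*.$$

At $t=0$ its only fixed point is $(x^0,N)$, as in Theorem 3.2(b). At $t=t^*$ we have $Z\le-2\nu/(k+1)+C<0$ for large $\nu$, so all fixed points there have $z=k+1$.

Theorems 2.2 and 2.3(a) give a continuum $C_\nu$ of fixed points in $\{z\le k\}$ which contains $(x^0,N,0)$ and meets $z=k$. Its points satisfy (3.1). By Theorem 2.3(b), a subsequence converges to a continuum $C_\infty$ which contains $(x^0,N,0)$ and meets $z=k$.

The points of $C_\infty$ with $t<1$ satisfy (3.1) with $\sigma=\sigma(t)$. Those with $t\ge1$ satisfy (3.2) by Lemma 3.3. The projection which forgets $w$ is injective on the compact set $\Sigma_k$, so it is a homeomorphism onto its image. Hence $C_\infty$ lifts to $\Sigma_k$. ∎

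### 3.3 Traps

We now describe balls which the continuum of Lemma 3.4 cannot pass without reaching $t=1$. Their position and size need not be known. In Definition 3.5 and Theorem 3.6, the vector $c$ in $X$ is an independent variable.

**Definition 3.5** A closed ball $U\subset\operatorname{int}B$ with centre $\bar x$ and positive radius is a *trap* if the following two conditions hold.

**(T1)** $\nabla G(x)\lambda+\tau(x-\bar x)\ne0$ for all $x\in U$, all nonzero $\lambda\in\Lambda(x)$ and all $\tau\ge0$, where $\tau=0$ if $x\notin\partial U$.

**(T2)** There is $z_0$ such that $X\neq0$ whenever $x\in\partial U$, $z\ge z_0$, $\sigma\ge0$ and $\|c-\bar x\|\le\rho/z$.

By compactness, (T1) gives $\kappa>0$ with

$$\|\nabla G(x)\lambda\|\ge\kappa\|\lambda\|,\qquad x\in U,\ \lambda\in\Lambda(x).\tag{3.4}$$

It also gives a constant $K_U$ with

$$\|W\|\le K_U\quad\text{whenever } X=0,\ x\in U,\ z\ge1,\ \|c-\bar x\|\le\rho.\tag{3.5}$$

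Indeed, $\|W\|\le\|G(x)\|$ for $\sigma\le1$. For $\sigma\ge1$, the equation $X=0$ and (3.4) give $\kappa\|W\|\le\|x-c\|+\|\nabla f(x)\|$.

**Theorem 3.6**

*(a) Let $U$ satisfy (T1), and let $\min\{f(x)\mid x\in M\cap U\}$ have no stationary point on $\partial U$. Then $U$ is a trap. In particular, a trap exists if the EnMFCQ holds and $q>\tilde q$.*

*(b) Let $\bar x$ be a local minimizer of $(P)$. Suppose that the data are $C^2$ and (SOC) holds at $\bar x$, or that the data are analytic. Then all sufficiently small balls with centre $\bar x$ are traps.*

**Proof:** (a) If (T2) fails, there are solutions of $X=0$ with $x_\nu\in\partial U$, $z_\nu\to\infty$ and $c_\nu\to\bar x$. Divide by $1+\sigma_\nu/(2z_\nu)+\sigma_\nu\|W_\nu\|$ and pass to a subsequence. In the limit,

$$\tau(x-\bar x)+\lambda_0\nabla f(x)+\nabla G(x)\lambda=0,\qquad\tau+\lambda_0+\|\lambda\|=1,$$

with $x\in\partial U$, $\tau,\lambda_0\ge0$ and $\lambda\in\Lambda(x)$. By (T1) we have $\lambda_0>0$. So $\sigma_\nu/z_\nu$ stays away from zero, and $\sigma_\nu\to\infty$. Now (3.5) and (3.3) give $x\in M$. Thus $x$ is a stationary point on $\partial U$, a contradiction.

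Under the EnMFCQ take $U=\{\|x\|^2\le q'\}$ with $\tilde q<q'<q$. Multiplication by the vector $\eta$ of Definition 2.1 gives (T1), and $M\cap\partial U=\emptyset$.

(b) We write $d:=x-\bar x$ and pass to subsequences where necessary.

*Step 1: (T1) holds for small balls.* Otherwise there are $x_\nu\to\bar x$, unit vectors $\lambda_\nu\in\Lambda(x_\nu)$ and $\tau_\nu\ge0$ with $\nabla G(x_\nu)\lambda_\nu=-\tau_\nu d_\nu$. By the MFCQ the left side tends to some $v\ne0$. So $d_\nu\neq 0$ and $d_\nu/\|d_\nu\|\to-v/\|v\|$. For large $\nu$, only constraints with $G_i(\bar x)=0$ have nonzero multipliers. Therefore

$$0\le\lambda_\nu^TG(x_\nu)=v^Td_\nu+o(\|d_\nu\|)<0,$$

a contradiction. In particular, (3.4) and (3.5) hold on a fixed ball around $\bar x$.

*Step 2: the case (SOC).* By (a) it suffices to exclude points $x_\nu\in M\setminus\{\bar x\}$, $x_\nu\to\bar x$, with

$$\nabla L_\nu(x_\nu)=-\tau_\nu d_\nu,\qquad L_\nu:=f+\lambda_\nu^TG,\quad\lambda_\nu\in\Lambda(x_\nu),\quad\tau_\nu\ge0.$$

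We have $L_\nu(x_\nu)=f(x_\nu)$ and $L_\nu(\bar x)\le f(\bar x)$. Taylor's formula at $x_\nu$ gives, with $\xi_\nu$ between $x_\nu$ and $\bar x$,

$$\big(f(x_\nu)-f(\bar x)\big)+\tau_\nu\|d_\nu\|^2+\tfrac12d_\nu^T\nabla^2L_\nu(\xi_\nu)d_\nu\le0.\tag{3.6}$$

The first two terms are nonnegative, so $\tau_\nu\le C(1+\|\lambda_\nu\|)$. By (3.4), $\kappa\|\lambda_\nu\|\le C+\tau_\nu\|d_\nu\|$. Hence both sequences are bounded, and $\lambda_\nu$ tends to a multiplier $\lambda$ at $\bar x$.

Let $v:=\lim d_\nu/\|d_\nu\|$. This vector satisfies the linearized constraints. By (3.6), $0\le f(x_\nu)-f(\bar x)\le C\|d_\nu\|^2$, so $\nabla f(\bar x)^Tv=0$. Again by (3.6), $v^T\nabla^2(f+\lambda^TG)(\bar x)v\le0$. This contradicts (SOC).

*Step 3: the analytic case.* Suppose that (T2) fails for arbitrarily small radii. Substitute $z=1/\eta$ and $\sigma=u/(1-u)$, and consider the set of all $(x,c,\eta,u)$ with

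$$X=0,\qquad 0<\eta\le\|d\|^4,\qquad\|c-\bar x\|\le\rho\eta,\qquad0\le u<1.$$

After multiplying $X$ by $(1-u)^2$ and distinguishing the signs of $ug_j-(1-u)b_j$, we see that this set is semianalytic. Its closure contains a point $(\bar x,\bar x,0,\bar u)$. Take an arc as in Theorem 2.4(a), and let a dot denote $\epsilon\,\frac{d}{d\epsilon}$.

Every analytic function $\varphi$ with $\varphi(0)=0$ satisfies $\dot\varphi=(p+o(1))\varphi$ for some integer $p\ge1$. For small $\epsilon>0$ this gives three estimates.

- If $d$ vanishes to order $p$, then $\dot x=pd+o(\|d\|)$. Also $x-c=d+o(\|d\|)$. Hence $(x-c)^T\dot x\ge\frac12\|d\|^2$.
- If $G_i(\bar x)=0$, then $\nabla G_i^T\dot x$ has the sign of $G_i$. Otherwise $W_i=0$. Since $W\in\Lambda(x)$, we get $(\nabla G\,W)^T\dot x\ge0$.
- By (2.1), (3.3) and (3.5), $\ \sigma\nabla f^T\dot x\ge-C\sigma\|(h,g^+)\|\ge-C(\|W\|+\|b\|)\ge-C$.

Together they yield

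$$0=X^T\dot x\ge\tfrac12\|d\|^2-C\eta\ge\tfrac12\|d\|^2-C\|d\|^4>0,$$

a contradiction. ∎

**Lemma 3.7** *Let $U$ be a trap. There is $k_0$, independent of $N$ and $x^0$, such that each stage $k\ge\max\{k_0,N\}$ has a test interval $[z',z'']$ with the following properties. Its level is at most $\max_Uf+1/k$. Every connected subset of $\Sigma$ which contains $y^0$ and a point with $z>z''$ also contains a point with $t=1$ and $x\in U$.*

**Proof:** Let $U$ have centre $\bar x$ and radius $R$. Choose $k_0\ge z_0$ so that all $k\ge k_0$ satisfy

$$k>1+\max_B|f|,\qquad\sqrt{\theta/k}+\rho/k<R,\qquad\theta k>K_U^2+4q.$$

Take the centre from (S3) and the smallest level which is at least $\max_Uf$. On the corresponding test interval we have $c'=0$. The points of $\Sigma$ have three properties.

(i) *If $z=z'$, then $t<1$ and $x\in\operatorname{int}U$.* Here $\ell=-k$, so $Y<0$, which excludes $t\ge1$. Then $0\le Z\le\theta/k-\|x-c\|^2$, and hence $\|x-\bar x\|<R$.

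(ii) *If $z'\le z\le z''$ and $t<1$, then $x\notin\partial U$.* On $U\subset\operatorname{int}B$, condition (3.1) gives $X=0$, so (T2) applies.

(iii) *If $z=z''$ and $t<1$, then $x\notin U$.* Otherwise $Y\ge0$, and (3.5) gives $Z\ge\theta k-K_U^2-4q>0$. But $Z=0$, since $z''>N$.

Consider the closed set $A$ and its open subset $O$ given by

$$A:=\{z\le z'\}\cup\{z\le z'',\ x\in U,\ t\le1\},$$
$$O:=\{z<z'\}\cup\{z<z'',\ x\in\operatorname{int}U,\ t<1\}.$$

A connected set which contains $y^0\in A$ and a point with $z>z''$ must meet $A\setminus O$. By (i)–(iii), every point of $\Sigma\cap(A\setminus O)$ has $t=1$ and $x\in U$. ∎

## 4 Connecting paths and the regularisation of the modified embedding

We first stay within $0\le t\le1$. Let $\Gamma$ be the closure of the component of $y^0$ in $\Sigma\cap\{t<1\}$.

**Theorem 4.1** *Assume (V) and that a trap exists. Then $\Gamma$ is a continuum in $\Sigma$ which meets $t=1$. Moreover:*

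*(a) For analytic data, where a trap always exists, $\Gamma$ contains a path from $y^0$ to a point $(\hat x,0,\hat z,1)$ with $\hat x\in S$.*

*(b) Let the data have locally Lipschitz gradients, and fix $N$ and $b$. For almost all $(x^0,\theta)$ there is a Lipschitz curve $p:[0,\infty)\to\Gamma$ with $p(0)=y^0$ along which $t\to1$. If $S$ is totally disconnected, then $p$ converges to a point $(\hat x,0,\hat z,1)$ with $\hat x\in S$.*

*(c) Let the data be analytic, or let them be $C^2$ with (SOC) at every global minimizer. Given $b$ and $\theta$, there is $N_0$ such that, for all $N\ge N_0$ and all $x^0$, the $x$-component of every point of $\Gamma\cap\{t=1\}$ is a global minimizer of $(P)$.*

**Proof:** Take $k$ and $z''$ from Lemma 3.7. That lemma gives $\Gamma\subset\{z\le z''\}$, so $\Gamma$ is a continuum in $\Sigma$ by Lemma 3.3. The continuum which Lemma 3.4 provides in $\Sigma_{k+1}$ meets $t=1$, again by Lemma 3.7. By Theorem 2.3(a), for each $\tau\in(0,1)$ it contains a continuum $C_\tau\subset\{t\le\tau\}$ joining $y^0$ to $t=\tau$. Since $C_\tau\subset\Gamma$, the set $\Gamma$ meets $t=1$.

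(a) The part $t<1$ of $\Sigma_{k+1}$ is semianalytic by Lemma 3.1. To see this, we clear denominators and note that $x=\Pi_B(x-X)$ means that $x\in B$ and either $X=0$, or $\|x\|^2=q$, $qX=(x^TX)x$ and $x^TX\le0$. The part $t\ge1$ is the projection of a compact semianalytic set, obtained by adding the multipliers of $(P)$. So $\Sigma_{k+1}$ is compact and subanalytic.

By Theorem 2.4(b), a path in $\Sigma_{k+1}$ joins $y^0$ to $t=1$. Stopped at its first arrival there, it lies in $\Gamma$.

(b) For a point of $\Sigma$ with $t<1$ put $\zeta:=x-X$. Then $x=\Pi_B\zeta$ and

$$\gamma(z)+\varepsilon(z)x^0=\zeta+\frac{\sigma}{2z}\nabla f(x)+\sigma\nabla G(x)W.$$

This equation has the form $x^0=\Psi(\zeta,z,t)$. If $z>N$, we insert it into $Z=0$ and obtain $\theta=\Theta(\zeta,z,t)$. The maps $\Psi$ and $\Theta$ are locally Lipschitz and independent of $(x^0,\theta)$.

Apply Theorem 2.3(d), on an exhaustion by compact sets, to $(\Psi,\Theta)$ and to $\Psi(\cdot,N,\cdot)$. The point $(x,w,z,t)$ is a locally Lipschitz function of $(\zeta,z,t)$. Hence, for almost all $(x^0,\theta)$, every set $\Gamma\cap\{t\le\tau\}$ with $\tau<1$ has finite length $L(\tau)$.

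Let $\tau_\nu\uparrow1$. By Theorem 2.3(c) there are simple arcs $p_\nu$ in $C_{\tau_\nu}$ from $y^0$ to $t=\tau_\nu$. Parametrize them by arc length and extend them constantly to $[0,\infty)$. A subsequence converges locally uniformly to a 1-Lipschitz curve $p$ in $\Gamma$.

If $\tau<\tau_\nu$, the curve $p_\nu$ spends time at most $L(\tau)$ in $\{t<\tau\}$. By Fatou's lemma the same holds for $p$, for every $\tau<1$. Since $p$ is Lipschitz, it follows that $t\to1$.

The limit set of $p$ is a continuum in $\Gamma\cap\{t=1\}$. If $S$ is totally disconnected, $x$ has a constant value $\hat x$ on this set. Furthermore $w=0$, and $z=N$ or $\ell(z)=f(\hat x)$. By (S2) only finitely many $z\in[N,z'']$ qualify. So the limit set is a single point.

(c) Let $v^*:=\min_Mf$. There is $\delta>0$ such that no stationary value lies in $(v^*,v^*+2\delta]$. For analytic data this is Lemma 2.5. In the other case, non-optimal stationary points with values tending to $v^*$ would accumulate at a global minimizer. Step 2 of the proof of Theorem 3.6, with $\tau_\nu=0$, excludes this.

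Choose a trap $U$ around a global minimizer with $\max_Uf\le v^*+\delta$. Let $N\ge\max\{k_0,1/\delta\}$ and apply Lemma 3.7 with $k=N$. By (3.2) and (S2), each point of $\Gamma\cap\{t=1\}$ satisfies $x\in S$ and

$$f(x)\le\ell(z)\le\max_Uf+1/N\le v^*+2\delta.$$

Hence $f(x)=v^*$. ∎

**Theorem 4.2** *Assume (V), and let the data be $C^3$. For almost all $(x^0,b,\theta)$, the problem $P_N(t)$ is KH-regular on $(0,1)$. If all stationary points of $(P)$ are nondegenerate, it is then KH-regular on $(0,\infty)$.*

**Proof:** Let $L$ be the Lagrangian. Let $\mu$ and $\mu'$ be the Kojima variables of $\|x\|^2\le q$ and $z\ge N$. Fix a sign stratum and a zero of $\mathcal H$ with $0<t<1$. We differentiate with respect to the variables and the parameters.

In the following table, each variable acts surjectively on the rows beside it. Otherwise it acts only on rows listed earlier.

| Variable | Row |
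|---|---|
| $\theta$ | $D_zL$ |
| $x^0$ | $D_xL$, with factor $-2e^2\varepsilon(z)/z$ |
| $b_j$, $j\in J$ | constraint $j$ |
| $\lambda_i$, $i\in I$ | $D_{w_i}L$ |
| $w_i$, $i\in I$ | constraint $i$ |
| $w_j$, $j\in J$ | $D_{w_j}L$ |
| $z$ | constraint $z\ge N$ |
| $\mu$ if $\mu<0$, otherwise $x$ (then $x\neq0$) | ball constraint |

So the derivative is surjective. On the stratum, $\mathcal H$ is $C^2$, and for fixed parameters the number of variables exceeds the number of equations by at most one. The parametrized Sard theorem [3] shows that $0$ is a regular value for almost all fixed parameters. There are finitely many strata, so the first assertion follows.

For $t\ge1$ we have $e=e'=0$, so the derivative may be computed with $e\equiv0$. Consider a zero lying over a nondegenerate $\hat x\in S$. Then $\mu<0$ and $\lambda_j\neq0$ for all $j\in J$. Omit the rows of $D_zL$ and of $z\ge N$. By nondegeneracy, the other rows have a nonsingular Jacobian in $(x,w,\lambda,\mu)$, and locally they give $x=\hat x$, $w=0$. After this elimination the two omitted rows read

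$$\frac{2t}{z^3}\big(\ell(z)+1-t-f(\hat x)\big)-(\mu')^+,\qquad(\mu')^-+z-N.$$

At a zero, their Jacobian is nonsingular in $(z,\mu')$ if $\mu'>0$, in $(t,\mu')$ if $\mu'<0$, and in $(t,z)$ if $\mu'=0$. ∎

We come to the main result.

**Theorem 4.3** *Assume (V).*

*(a) Let the data be real analytic. For every choice of $N,x^0,b,\theta$ and every local minimizer $\hat x$ of $(P)$, there is a path in $\Sigma$ from $y^0$ to a point $(\hat x,0,\hat z,1)$.*

*(b) Let the data be $C^3$, and let all stationary points of $(P)$ be nondegenerate. For every $N$ and almost all $(x^0,b,\theta)$, the component of $y^0$ in $\Sigma$ is a piecewise $C^1$ curve homeomorphic to $[0,\infty)$. For every local minimizer $\hat x$ of $(P)$, this curve contains a point $(\hat x,0,\hat z,1)$.*

**Proof:** In both cases, every small ball $U$ around $\hat x$ is a trap by Theorem 3.6(b). By Lemmas 3.4 and 3.7, some $\Sigma_k$ contains a continuum joining $y^0$ to a point $(x',0,\hat z,1)$ with $x'\in S\cap U$.

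(a) The set $S$ is compact and subanalytic. So we can choose $U$ small enough that $x'$ is joined to $\hat x$ by a path $x(u)$ in $S$. By Lemma 2.5, $f$ is constant on this path. Hence $(x(u),0,\hat z,1)\in\Sigma$ by (3.2). The set $\Sigma_k$ is compact and subanalytic, as in the proof of Theorem 4.1(a). It therefore contains a path from $y^0$ to $(x',0,\hat z,1)$. We concatenate the two paths.

(b) The point $\hat x$ is isolated in $S$, so $x'=\hat x$ for small $U$. The LICQ holds at every point of $\Sigma$. Thus the multipliers are unique and continuous, and $\Sigma$ is homeomorphic to $\mathcal H^{-1}(0)\cap\{t\ge0\}$.

By Theorem 4.2, the part $t>0$ is a one-dimensional manifold without boundary. By Theorem 3.2(b) and the implicit function theorem, $y^0$ is the only point with $t=0$, and near it $\Sigma$ is a half-open arc. A connected one-dimensional manifold with exactly one boundary point is homeomorphic to $[0,\infty)$. ∎

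**Example 4.4** Theorem 4.3(a) applies to every analytic objective on the annulus $(\|x\|^2-1)(\|x\|^2-4)\le0$ in $\mathbb R^2$, on a sphere, or on the disconnected set of orthogonal matrices, described by its independent orthonormality equations. None of these sets is homeomorphic to a ball. So none of them satisfies the hypotheses of [6, Theorem 4.3].

The centres $c(z)$ sweep out all of $B$. We show that such behaviour is necessary, by an argument familiar from global optimization (cf. [22]).

Consider any rule which assigns to each problem an embedding in variables $(x,u)$, with a stationary starting point $(x^0,u^0,0)$ independent of the data. We call the rule *local* if two problems whose data agree on an open set $V\ni x^0$ have the same stationary points $(x,u,t)$ with $x\in V$. Both $\hat P(t)$ and $P_N(t)$ are local.

**Theorem 4.5** *Suppose that a local rule yields a path of stationary points from the starting point to a point with $x\in M$, for every $C^\infty$ problem with one inequality which satisfies (V) and has only nondegenerate stationary points. Then, for the infeasible problem with $f(x)=x_1$ and $g\equiv1$, the closure of the $x$-projection of the path component of the starting point contains $B$.*

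**Proof:** Otherwise a closed ball $U\subset\operatorname{int}B$ misses this projection. Change $g$ on a compact subset of $\operatorname{int}U$ so that $M$ becomes a small ball, near which $g(x)=\|x-p\|^2-\epsilon^2$. The new problem satisfies (V) and has exactly one stationary point, which is nondegenerate. Its path must enter $U$. By locality, up to and including its first point with $x\in U$, it is also a path for the old problem. This is a contradiction. ∎

## 5 Conclusions and further remarks

(i) For analytic problems, and for nondegenerate $C^3$ problems with almost all parameters, the EnMFCQ can be replaced by the MFCQ on the compact feasible set. Equality constraints are admitted. The component of the starting point reaches all local minimizers, so no jump is needed.

(ii) The results concern the new embedding $P_N(t)$, not $\hat P(t)$. The paths need not be monotone in $t$. For non-analytic problems without a trap we do not claim that $t=1$ is reached.

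(iii) By Theorem 3.2(a), singularities of Types 4 and 5 in the classification of Jongen, Jonker and Twilt (cf. [11]) do not occur for $t<1$. We have proved generic KH-regularity, but not regularity in their sense.

(iv) We make no claim of efficiency. The number of centres grows exponentially with $n$, and $N_0$ depends on the problem. Theorem 4.5 shows that every local embedding with the same guarantee must be prepared to search all of $B$.
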